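# Exact, inexact and online nonsmooth convex optimization: a near-linear equivalence at fixed accuracy in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider deterministic minimization of Lipschitz convex functions over a compact convex set in any finite-dimensional normed space, counting oracle calls only. We show that an inexact oracle with unknown errors, not exceeding the Lipschitz constant times the diameter, can be used to answer any $T$ adaptive queries exactly for a nearby convex function. This function has at most four times the original Lipschitz constant, and it lies in the error band of the oracle widened by a relative tolerance $\varepsilon$. Up to factors polylogarithmic in $T/\varepsilon$, the cost is $\min\{T,\varepsilon^{-2}\}$ calls per query, which is optimal in the worst case. We deduce a converse to the reduction of minimization to online learning. If $T$ exact calls suffice to minimize every Lipschitz convex function on the set to relative accuracy $\varepsilon$, then $T\varepsilon^{-2}$ rounds, up to polylogarithmic factors, suffice for average regret $O(\varepsilon)$ against any adversary. This bound is sharp up to such factors. The main tool is a convex interpolation of any $T$ points that has a kink at each of them in all but polylogarithmically many dimensions.

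**Keywords** Nonsmooth optimization · Inexact oracle · Oracle complexity · Online learning · Cutting planes

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q32

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathscr X} f(x), \tag{1}$$

where $\mathscr X\subset\Re^n$ is nonempty, compact and convex, with diameter at most $D$ in a given norm $\|\cdot\|$, and $f:\Re^n\to\Re$ is convex and $M$-Lipschitz in that norm. The norm is arbitrary, and $M,D>0$ are known. At $z\in\mathscr X$, an oracle returns an affine function $a_z=f_z+\langle g_z,\cdot-z\rangle$, called a cut, such that

$$\|g_z\|_*\le M,\qquad a_z(z)\ge f(z)-\eta,\qquad a_z\le f+\eta^g\ \text{ on }\mathscr X. \tag{2}$$

The errors $\eta,\eta^g\ge0$ are unknown. This is the usual model for inexact bundle methods [3,4,8]. We assume that $\eta+\eta^g\le MD$, since otherwise every feasible point is already $(\eta+\eta^g)$-optimal.

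De Oliveira and Solodov [4] proved that their doubly stabilized method reaches the accuracy $\eta+\eta^g$ in the limit, without the noise attenuation that proximal bundle methods require [8]. One may ask whether this tolerance of noise belongs to a particular method in the Euclidean norm, or to nonsmooth optimization as such. In other words, *how many oracle calls can exact data save?* For smooth problems exactness matters a great deal, because acceleration comes with an accumulation of errors [5].

Two lines of work bear on the question. The first is the transfer theorem of Kerger, Molinaro, Jiang and Basu [7]. They modify inexact answers online so that these become exact for some nearby convex function, which can then be minimized by any method. They use one call per query, under a stronger assumption on the subgradient errors, and lose $4\eta T$ in accuracy after $T$ queries. We adopt their point of view.

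The second line concerns online learning, where the cuts need not come from any function. Regret bounds give methods that tolerate noise, and mirror descent is nearly optimal for regret in very general geometries [17]. Regret is governed by the sequential fat-shattering dimension [15,16]. Recently, Bullins, Guzmán, Martínez-Rubio and Molina [2] used this dimension to bound the complexity of (1) from above; see also [10]. The general lower bound for (1) in Sridharan's thesis [18] involves the classical fat-shattering dimension instead, which can stay bounded while the sequential one grows without limit. The obstacle to a converse is that an exact oracle may never contradict an earlier answer, and a method might profit from this.

We show that, at fixed accuracy, the profit is at most polylogarithmic. Let $\widetilde O$ hide powers of $\ln(2T/\varepsilon)$. Our results, all for deterministic methods, are the following.

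- Any $T$ adaptive queries in $\mathscr X$ can be answered exactly for a convex $4M$-Lipschitz function $F$ satisfying
$$f-\eta-\varepsilon MD\le F\le f+\eta^g\quad\text{on }\mathscr X, \tag{3}$$
with $\widetilde O(\min\{T,\varepsilon^{-2}\})$ calls to (2) per query (Theorem 1). Hence every method tolerates noise at the accuracy $\eta+\eta^g$ of [4], up to $\varepsilon MD$, with a number of calls nearly linear in $T$ for fixed $\varepsilon$.
- For some norms, and errors comparable to $MD$, achieving (3) requires $\Omega(\min\{T,\varepsilon^{-2}\})$ calls per query on average (Theorem 2).
- Suppose that $T$ exact calls solve every instance of (1) to accuracy $\varepsilon MD$. Then the sequential fat-shattering dimension at relative scale $11\varepsilon$ is $\widetilde O(T\varepsilon^{-2})$, and so is the number of rounds needed for relative average regret $90\varepsilon$. The latter bound is attained by cubes of every dimension, up to logarithmic factors (Theorem 3).

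To our knowledge, no bound nearly linear in $T$ was available for either reduction in general norms. Only oracle calls are counted, and we do not claim that the auxiliary problems can be solved efficiently.

The material is arranged as follows. Section 2 constructs the emulator. Section 3 bounds its cost from above and below. Section 4 treats adversarial data, and Sect. 5 lists what remains open.

We write $\|\cdot\|_*$ for the dual norm, $B$ for the unit ball of $\|\cdot\|$, and $\Delta_m$ for the unit simplex of $\Re^m$, with vertices $e_i$. Distances in $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are denoted by $\operatorname{dist}$, $\operatorname{dist}_1$ and $\operatorname{dist}_\infty$. The letters $c$ and $C$ stand for positive absolute constants, which may change between occurrences.

## 2 An emulator of exact oracles

In this section $\mathscr X$ has diameter at most $1$, and (2) is replaced by a weaker requirement.

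**(A)** There is an unknown convex $1$-Lipschitz function $\underline f:\Re^n\to\Re$ with $|\underline f|\le3$ on $\mathscr X$. A call at $z\in\mathscr X$ returns an affine function $a_z$, possibly depending on the previous calls, with $\|\nabla a_z\|_*\le1$, $a_z(z)\ge\underline f(z)$, and $|a_z|\le3$ on $\mathscr X$.

Fix a horizon $T\ge1$ and set

$$k:=\lceil\log_2 8T\rceil,\qquad \Gamma:=k(5+\ln 2T)+2\ln 2T,\qquad \gamma:=\frac1{352\,\Gamma}. \tag{4}$$

A new answer must lie below all the values reported earlier. This imposes up to $T$ constraints, and small violations of them would accumulate. We therefore add to the answers a small convex function with a kink at each query point. The kink absorbs small violations in all directions outside a subspace of dimension $k^2$, so that high precision is needed only inside that subspace.

### 2.1 Creating kinks

We first work in the simplex. The proof uses two known devices: cells of prescribed measure, as in semi-discrete optimal transport [1], and division by exponential random variables, as in $\ell_1$ subspace embeddings [19].

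**Lemma 1** *Let $\mathcal A\subset\Delta_T$ have at most $2T$ elements. There exist a function $H:\mathcal A\to[0,1]$, vectors $h_\mu\in\Re^T$, and subspaces $\mathcal L_\mu\subset\Re^T$ of dimension at most $k$, such that*

$$H(\nu)\ge H(\mu)+\langle h_\mu,\nu-\mu\rangle+4\gamma\operatorname{dist}_1(\nu-\mu,\mathcal L_\mu)\qquad\forall\,\mu,\nu\in\mathcal A. \tag{5}$$

*Proof* For $i\le T$ and $j\le k$, take independent random variables $\theta_{ij}$, uniform on $[0,1]$, and $\xi_{ij}$, exponential with mean $1$. The random function

$$\Psi(\mu):=-\sum_{j=1}^k\sum_{i=1}^T\theta_{ij}\ln\Big(1+\frac{\mu_i}{\xi_{ij}}\Big)$$

is almost surely convex, differentiable and nonpositive on $\Delta_T$.

*Part 1: the size of $\Psi$.* For $0<s\le1$,

$$\mathbb E\sqrt{1+s/\xi_{ij}}-1\le\int_0^s\sqrt{s/y}\,dy+\int_s^\infty\frac{s}{2y}e^{-y}dy\le\frac s2\Big(5+\ln\frac1s\Big).$$

Since $\theta_{ij}\le1$ and $\sum_i\mu_i\ln(1/\mu_i)\le\ln T$, independence gives

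$$\mathbb E\,e^{-\Psi(\mu)/2}\le e^{k(5+\ln T)/2}\qquad\forall\,\mu\in\Delta_T. \tag{6}$$

*Part 2: the heights.* For $G\in\Re^{\mathcal A}$, consider

$$\Phi(G):=\mathbb E\max_{\mu\in\mathcal A}\{\Psi(\mu)-G(\mu)\}+\frac1{|\mathcal A|}\sum_{\mu\in\mathcal A}G(\mu).$$

This function is finite, continuous, and unchanged when a constant is added to $G$. On the hyperplane $\sum G(\mu)=0$ it is at least $\min_\mu\mathbb E\Psi(\mu)-\min_\mu G(\mu)$, hence coercive. Let $G$ be a minimizer, and let $\Omega_\mu$ be the event that $\mu$ attains the maximum.

Lowering $G(\mu)$ by $\tau>0$ decreases the second term of $\Phi$ by $\tau/|\mathcal A|$. It increases the first term by at most $\tau$ times the probability that $\mu$ is within $\tau$ of the maximum. Letting $\tau\downarrow0$, we obtain $\mathbb P(\Omega_\mu)\ge1/(2T)$.

On $\Omega_\mu$, for every $\nu\in\mathcal A$,

$$G(\nu)-G(\mu)\ge\Psi(\nu)-\Psi(\mu)\ge\langle\nabla\Psi(\mu),\nu-\mu\rangle. \tag{7}$$

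In particular, $-\Psi(\nu)\ge G(\mu)-G(\nu)$ with probability at least $1/(2T)$. By (6) and Markov's inequality,

$$\max G-\min G\le\Gamma. \tag{8}$$

*Part 3: the gradient is spread out.* Fix $\mu\in\mathcal A$ and put $Z:=\nabla\Psi(\mu)$, so that $Z_i=-\sum_j\theta_{ij}/(\xi_{ij}+\mu_i)$. Suppose that $v_1,\dots,v_k\in\Re^T$ satisfy

$$\operatorname{dist}_1(v_j,\operatorname{span}\{v_1,\dots,v_{j-1}\})=1\qquad(j\le k).$$

We claim that $Y:=(\langle Z,v_j\rangle)_{j\le k}$ satisfies

$$\mathbb P(Y\in S)\le2^k\operatorname{vol}(S)\quad\text{for every Borel set }S\subset\Re^k. \tag{9}$$

Perform Gaussian elimination with random pivots. Given $I_1,\dots,I_{j-1}$, let $u_j\in v_j+\operatorname{span}\{v_1,\dots,v_{j-1}\}$ vanish at these coordinates. Then let $I_j$ minimize $\xi_{ij}/|u_j(i)|$ over the indices $i$ with $u_j(i)\ne0$. The vector $u_j$ exists because the earlier pivots are nonzero. It depends only on the variables $\xi_{il}$ with $l<j$, and $\|u_j\|_1\ge1$.

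Conditionally on those variables, the minimum is exponential with mean $1/\|u_j\|_1$, and $I_j=i$ with probability $|u_j(i)|/\|u_j\|_1$. Therefore

$$d_j:=\frac{\xi_{I_jj}+\mu_{I_j}}{|u_j(I_j)|}$$

has conditional expectation at most $(1+\sum_i\mu_i)/\|u_j\|_1\le2$. Hence $\mathbb E\prod_jd_j\le2^k$.

Now condition on all the $\xi_{ij}$, and on all the $\theta_{ij}$ except $\theta_{I_11},\dots,\theta_{I_kk}$. Then $Y$ is an affine function of a uniform point of $[0,1]^k$, with matrix $[-v_l(I_j)/(\xi_{I_jj}+\mu_{I_j})]_{l,j}$. Replacing each $v_l$ by $u_l$ preserves the determinant and makes the matrix triangular. The determinant thus has modulus $1/\prod_jd_j$, so the conditional density of $Y$ is at most $\prod_jd_j$. Taking expectations proves (9).

*Part 4: the subspace.* Choose $\Omega'\subset\Omega_\mu$, of probability at least $1/(4T)$, on which $Z$ is bounded. Define

$$\bar Z:=\mathbb E[Z\mid\Omega'],\qquad \sigma(v):=\mathbb E\big[\,|\langle Z-\bar Z,v\rangle|\ \big|\ \Omega'\big].$$

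Start with $\mathcal L=\{0\}$. As long as some $v$ has $\operatorname{dist}_1(v,\mathcal L)=1$ and $\sigma(v)<1/44$, replace $\mathcal L$ by $\mathcal L+\Re v$.

Suppose that $k$ vectors were added. By Markov's inequality, the corresponding $Y$ would lie in a fixed $\ell_1$ ball of radius $k/22$ with probability at least $1/(8T)$. That ball has volume $(k/11)^k/k!\le(e/11)^k$. Then (9) would give $1/(8T)\le(2e/11)^k<2^{-k}$, contrary to (4).

The process therefore ends with a subspace $\mathcal L_\mu$ of dimension less than $k$ such that $\sigma\ge\operatorname{dist}_1(\cdot,\mathcal L_\mu)/44$. The supremum of a centered random variable is at least half of its mean modulus. Taking the supremum over $\Omega'$ in (7) gives

$$G(\nu)-G(\mu)\ge\langle\bar Z,\nu-\mu\rangle+\tfrac1{88}\operatorname{dist}_1(\nu-\mu,\mathcal L_\mu).$$

By (8), we can take $H:=(G-\min G)/\Gamma$ and $h_\mu:=\bar Z/\Gamma$. □

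Duality turns this statement into an online construction in any norm.

**Proposition 1** *Let $x_1,\dots,x_T\in\mathscr X$ be revealed one at a time. After seeing $x_t$, one can choose an affine function $q_t$ and a subspace $L_t\subset\Re^n$ of dimension at most $k^2$ such that*

$$\|\nabla q_t\|_*\le1,\qquad q_t\le0\ \text{ on }\mathscr X,\qquad q_t(x_t)\ge-2, \tag{10}$$

*and, for all $r<t$,*

$$q_t(x_r)+\gamma s_{tr}\le q_r(x_r),\quad\text{where } s_{tr}:=\operatorname{dist}(x_r-x_t,L_t)+\frac1T. \tag{11}$$

*Proof* Let $\mathcal R_t$ be the convex hull of the vectors $(\operatorname{dist}(x_r-x_t,L))_{r<t}$, as $L$ ranges over the subspaces of dimension at most $k$. This set is compact. Define $\varphi_t$ recursively by maximizing over affine functions $p$ and vectors $\rho\in\mathcal R_t$:

$$\varphi_t:=\max\Big\{p(x_t):\ \max_{\mathscr X+B}p\le1,\quad p(x_r)+2\gamma\rho_r\le\varphi_r\ \ \forall r<t\Big\}. \tag{12}$$

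A sufficiently negative constant $p$ is strictly feasible. The maximum is attained, because the first constraint implies $\|\nabla p\|_*\le1-p(x_t)$.

We show that $\varphi_t\ge0$. Let $\lambda_{t0}\ge0$ and $\lambda_{tr}\ge0$, for $1\le r<t$, be Lagrange multipliers of (12). The part of the Lagrangian that depends on $p$ is

$$p(x_t)-\lambda_{t0}\max_{\mathscr X+B}p-\sum_{r<t}\lambda_{tr}p(x_r).$$

It is positively homogeneous and bounded above, so its supremum is zero. Testing constant functions shows that the multipliers sum to one. Testing linear functions shows that, for some $z_t\in\mathscr X+B$,

$$x_t=\lambda_{t0}z_t+\sum_{r<t}\lambda_{tr}x_r.$$

Strong duality now reads

$$\varphi_t=\lambda_{t0}+\sum_{r<t}\lambda_{tr}\varphi_r-2\gamma\min_{\dim L\le k}\sum_{r<t}\lambda_{tr}\operatorname{dist}(x_r-x_t,L). \tag{13}$$

For the analysis only, define $\mu^t:=\lambda_{t0}e_t+\sum_{r<t}\lambda_{tr}\mu^r\in\Delta_T$, and a linear map $Q$ by $Qe_t:=z_t-x_1$. By induction $Q\mu^t=x_t-x_1$. Also $\|Qv\|\le2\|v\|_1$ for all $v$. Apply Lemma 1 to $\mathcal A=\{e_t,\mu^t:t\le T\}$. Then

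$$\operatorname{dist}(x_r-x_t,Q\mathcal L_{\mu^t})\le2\operatorname{dist}_1(\mu^r-\mu^t,\mathcal L_{\mu^t}).$$

Average (5), with $\mu=\mu^t$, over $\nu=e_t$ and $\nu=\mu^r$, using the multipliers as weights. The linear terms cancel, and we get

$$H(\mu^t)\le\lambda_{t0}+\sum_{r<t}\lambda_{tr}H(\mu^r)-2\gamma\sum_{r<t}\lambda_{tr}\operatorname{dist}(x_r-x_t,Q\mathcal L_{\mu^t}).$$

Comparison with (13) gives $\varphi_t\ge H(\mu^t)\ge0$ by induction.

Let $(p_t,\rho)$ solve (12). There is a finitely supported random subspace $L$, of dimension at most $k$, with $\rho_r=\mathbb E\operatorname{dist}(x_r-x_t,L)$ for all $r<t$. For each $r$, this distance exceeds $2\rho_r$ with probability at most $1/2$. Since $T2^{-k}<1$, some realization $L_t$ of the sum of $k$ independent copies of $L$ satisfies $\operatorname{dist}(x_r-x_t,L_t)\le2\rho_r$ for all $r<t$.

Finally, set $q_t:=p_t-1-\gamma t/T$. Relations (10) and (11) follow from the constraints in (12) and from $p_t(x_t)=\varphi_t\ge0$. □

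### 2.2 Aggregating cuts

We next need a convex combination of cuts whose violations fit into the slack (11). Finding such combinations by multiplicative weights [14] or by cutting planes [11] is classical. Here the first technique is nested inside the second.

**Lemma 2** *Let $0<\beta\le W$, $\omega\ge0$, and a subspace $\mathcal L\subset\Re^m$ of dimension at most $d$ be given. Suppose that, for any $\lambda\in\Delta_m$, a procedure returns $u\in\Re^m$ with*

$$\langle u,\lambda\rangle\ge0,\qquad\|u\|_\infty\le W,\qquad\operatorname{dist}_\infty(u,\mathcal L)\le\omega.$$

*Put $J:=\lceil1+2\omega^2\beta^{-2}\ln m\rceil$. With at most $J(1+3d\ln(3W/\beta))$ calls, one can find a convex combination of returned vectors whose coordinates are all at least $-2\beta$.*

*Proof* Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and put $Y_0:=\Pi\Delta_m$. For $y\in Y_0$, consider the slice $S:=\{\lambda\in\Delta_m:\Pi\lambda=y\}$. On $S$, each function $\langle u,\cdot\rangle$ differs by a constant from a linear function with coefficients bounded by $\omega$.

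For such losses, dual averaging with the entropy on a compact convex subset of $\Delta_m$ has regret at most $\omega\sqrt{2J\ln m}$ in $J$ steps [13]. This is at most $J\beta$. Thus $J$ calls produce an average $\bar u$ with $\langle\bar u,\lambda\rangle\ge-\beta$ on $S$. We call this a round at $y$. If $Y_0$ is a single point, one round suffices.

Otherwise, after rounds with outputs $\bar u^1,\dots,\bar u^j$, define

$$Y_j:=\Pi\{\lambda\in\Delta_m:\ \langle\bar u^i,\lambda\rangle<-\beta\ \ \forall i\le j\}.$$

If $\min_{\lambda\in\Delta_m}\max_{i\le j}\langle\bar u^i,\lambda\rangle\ge-2\beta$, we stop, and the minimax theorem gives the required combination. If not, let $\lambda^*$ attain this minimum and put $\theta:=\beta/(3W)$. Then $Y_j\supset(1-\theta)\Pi\lambda^*+\theta Y_0$. Hence $\operatorname{vol}Y_j\ge\theta^d\operatorname{vol}Y_0$, with volumes taken in the affine hull of $Y_0$.

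Round $j+1$ is performed at the centroid of $Y_j$. The convex set $Y_{j+1}\subset Y_j$ does not contain this point, so Grünbaum's theorem [6] gives $\operatorname{vol}Y_{j+1}\le(1-1/e)\operatorname{vol}Y_j$. Failure to stop after round $j$ therefore implies $j\le3d\ln(1/\theta)$. □

The trial points below can leave $\mathscr X$, so we extend the oracle. For $z\notin\mathscr X$, let $\pi\in\mathscr X$ be a nearest point. By separation, there is $\zeta$ with $\|\zeta\|_*=1$, $\langle\zeta,z-\pi\rangle=\|z-\pi\|$, and $\langle\zeta,\cdot-\pi\rangle\le0$ on $\mathscr X$. Define $a_z:=a_\pi+2\langle\zeta,\cdot-\pi\rangle$, at the cost of one call. Then

$$\|\nabla a_z\|_*\le3,\qquad a_z(z)\ge\underline f(\pi)+\|z-\pi\|\ge\underline f(z),\qquad a_\pi-2\le a_z\le a_\pi\ \text{ on }\mathscr X. \tag{14}$$

From now on, cuts include these extended ones.

**Proposition 2** *Let (A) hold and let $0<\beta\le1$. Take $x_1,\dots,x_t$, $L_t$ and $s_{tr}$ as in Proposition 1, and numbers $U_r\in[\underline f(x_r),3]$ for $r<t$. One can find $U_t\in[\underline f(x_t),3]$ and a convex combination $\hat a_t$ of cuts, with gradient $\hat g_t$, such that*

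$$\hat a_t(x_t)\ge U_t-2\beta,\qquad U_t+\langle\hat g_t,x_r-x_t\rangle\le U_r+8\beta s_{tr}\quad\forall r<t. \tag{15}$$

*The number of oracle calls is at most*

$$C\min\{t,\ k^3\beta^{-2}\}\ln(2T/\beta). \tag{16}$$

*Proof* To an affine function $a$ with gradient $g$ and a number $U$, associate the vector $u\in\Re^t$ with coordinates

$$u_0:=a(x_t)-U,\qquad u_r:=\beta u_0+\frac{U_r-U-\langle g,x_r-x_t\rangle}{s_{tr}}\quad(1\le r<t).$$

It depends affinely on the pair $(a,U)$. Given $\lambda\in\Delta_t$, set

$$w_0:=\lambda_0+\beta\sum_{r\ge1}\lambda_r>0,\qquad w_r:=\frac{\lambda_r}{s_{tr}},\qquad z:=x_t+\sum_{r\ge1}\frac{w_r}{w_0}(x_t-x_r). \tag{17}$$

A direct computation gives

$$\langle u,\lambda\rangle=w_0(a(z)-U)+\sum_{r\ge1}w_r(U_r-U).$$

We return the vector associated with

$$a:=a_z,\qquad U:=\min\Big\{3,\ \frac{w_0a_z(z)+\sum_{r\ge1}w_rU_r}{w_0+\sum_{r\ge1}w_r}\Big\}.$$

Then $\langle u,\lambda\rangle\ge0$. The point $x_t$ is the average of $z$ and the $x_r$ with weights proportional to $w_0$ and $w_r$. Convexity of $\underline f$ therefore gives $U\ge\underline f(x_t)$. By (A) and (14), we have $-8\le u_0\le6$ and $\|u\|_\infty\le17T$.

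Let $l_r\in L_t$ be nearest to $x_r-x_t$. Let $\mathcal L$ be spanned by the vectors

$$(1,\beta,\dots,\beta),\quad \big(0,(1/s_{tr})_r\big),\quad\big(0,(U_r/s_{tr})_r\big),\quad\big(0,(\langle v,l_r\rangle/s_{tr})_r\big)\ \ (v\in\Re^n).$$

Its dimension is at most $k^2+3$. Since $\|g\|_*\le3$, every returned vector has $\operatorname{dist}_\infty(u,\mathcal L)\le3$.

Apply Lemma 2 either with this subspace and $\omega=3$, or with the whole of $\Re^t$ and $\omega=0$, whichever bound is smaller. This gives (16). Let $(\hat a_t,U_t)$ be the resulting convex combination of pairs. Its vector satisfies $u_0\ge-2\beta$ and $u_r-\beta u_0\ge-8\beta$, which is (15). □

The complete procedure is as follows.

**Algorithm 1: Emulator of an exact oracle**

**Step 0** (initialization) *Given $T$ and $\varepsilon\in(0,1]$, define $\gamma$ by (4). Set $\beta\leftarrow\varepsilon\gamma/24$ and $t\leftarrow1$.*

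**Step 1** (query) *Receive $x_t\in\mathscr X$.*

**Step 2** (kink) *Compute $q_t$ and $L_t$ by Proposition 1.*

**Step 3** (oracle calls) *Compute $\hat a_t$ and $U_t$ by Proposition 2.*

**Step 4** (answer) *Define*
$$b_t:=U_t-2\beta+\langle\hat g_t,\cdot-x_t\rangle+\frac\varepsilon3\,q_t.$$
*Let $j\le t$ be the smallest index maximizing $b_j(x_t)$. Report the value $b_j(x_t)$ and the subgradient $\nabla b_j$.*

**Step 5** (loop) *If $t<T$, increase $t$ by one and return to Step 1.*

We add two remarks on the algorithm.

(a) It uses neither $\underline f$ nor any estimate of the oracle errors. The inequality $U_t\ge\underline f(x_t)$ holds exactly at every step, so nothing accumulates.

(b) In [4], the multiplier of the level constraint lengthens the step when noise is present. Formula (17) has a similar effect. Each earlier answer acts as a level constraint, whose multiplier pushes the trial point beyond $x_t$.

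## 3 Complexity analysis

**Lemma 3** *Under (A), Algorithm 1 makes at most $C\min\{T,\varepsilon^{-2}\}\ln^8(2T/\varepsilon)$ calls per query. Moreover, for every $t$:*

(i) *$\|\nabla b_t\|_*\le4$;*

(ii) *on $\mathscr X$, the function $b_t$ is at most the maximum of the cuts returned so far by the oracle in (A);*

(iii) *$b_t(x_t)\ge\underline f(x_t)-\varepsilon$;*

(iv) *$b_t(x_r)\le b_r(x_r)$ for all $r<t$.*

*Proof* The count follows from (16), since $k\le C\ln2T$ and $1/\beta\le C\varepsilon^{-1}\ln^22T$.

Item (i) follows from (10) and (14). By (10) and (15), we have $b_t\le\hat a_t$ on $\mathscr X$, and (14) then gives (ii). Item (iii) holds because $U_t\ge\underline f(x_t)$ and $2\beta+2\varepsilon/3\le\varepsilon$. Finally, (11), (15) and $8\beta=\varepsilon\gamma/3$ give

$$b_t(x_r)\le U_r+8\beta s_{tr}-2\beta+\frac\varepsilon3\big(q_r(x_r)-\gamma s_{tr}\big)=b_r(x_r).\qquad\square$$

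We return to the oracle (2). An *$\varepsilon$-emulator of horizon $T$* is a deterministic procedure that receives $T$ queries in $\mathscr X$ one at a time, calls the oracle at points of $\mathscr X$, and answers each query with a value and a vector. After each answer there must exist a convex function $F$ satisfying (3), for which all the answers so far are exact values and subgradients.

**Theorem 1** *For every norm, every $\mathscr X$ as in (1), every $T\ge1$ and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-emulator of horizon $T$ that works for all oracles (2) with $\eta+\eta^g\le MD$, without knowing the errors. It makes at most*

$$C\min\{T,\varepsilon^{-2}\}\ln^8(2T/\varepsilon)$$

*calls per query, and $F$ can be taken $4M$-Lipschitz.*

*Proof* Rescale the norm and the function values so that $M=D=1$. Make one call at $x_1$, and subtract $f_{x_1}$ from all function values. By (2), $f(z)-\eta\le f_z\le f(z)+\eta^g$ on $\mathscr X$. It follows that (A) holds with $\underline f=f-\eta$.

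Run Algorithm 1. After $t$ answers, set

$$F:=\max\{\underline f-\varepsilon,\ b_1,\dots,b_t\}.$$

By Lemma 3(i) and (ii), this function is $4$-Lipschitz and satisfies (3). By (iii) and (iv), $F(x_r)=\max_{j\le r}b_j(x_r)$ for every $r\le t$. The affine function reported at $x_r$ is therefore a minorant of $F$ that touches it at $x_r$. □

**Corollary 1** *Let $\mathscr X_0\subset\mathscr X$ be nonempty, and not necessarily convex. Suppose that a deterministic method finds a $\delta$-minimizer over $\mathscr X_0$ of every convex $4M$-Lipschitz function, using $T$ exact calls in $\mathscr X$, whichever subgradients it receives. Run through the emulator of Theorem 1, it returns $x\in\mathscr X_0$ with*

$$f(x)\le\inf_{\mathscr X_0}f+\delta+\varepsilon MD+\eta+\eta^g.$$

*Proof* The run is an exact run on $F$, so $F(x)\le\inf_{\mathscr X_0}F+\delta$. Apply (3) to both sides. □

### 3.1 The cost cannot be reduced

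The next argument rests on the fact that a few nearly orthogonal cuts cannot cancel each other. Klein and Young [9] exploit a similar phenomenon for Dantzig–Wolfe methods.

**Theorem 2** *Let $T\ge4$ and $0<\varepsilon\le1/33$. There is a finite-dimensional normed space with the following property. Let $\mathscr X$ be its unit ball, $M=D=\eta=2$ and $\eta^g=0$. Then every $\varepsilon$-emulator of horizon $T$, even one that knows these constants, makes at least $c\,T\min\{T,\varepsilon^{-2}\}$ calls on some instance.*

*Proof* Let $m$ be the largest power of two not exceeding $\min\{T/4,(33\varepsilon)^{-2}\}$. We force $mT/2$ calls. Write points as $(y,w)\in\Re^m\times\Re^{mT}$, with the norm $\max\{\|y\|_1,\|w\|_\infty\}$. Let $h_1,h_2,\dots$ run cyclically through the rows of an $m\times m$ Hadamard matrix. We may assume that the emulator never calls the oracle twice at the same point.

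The $i$th call is answered by the cut

$$(y,w)\mapsto s_iw_i\quad\text{before query }2m+1,\qquad (y,w)\mapsto s_iw_i+s_i'\langle h_i,y\rangle\quad\text{afterwards}.$$

The signs $s_i,s_i'\in\{\pm1\}$ are chosen so that each term is nonnegative at the point of the call.

The $y$-parts of the first $2m$ queries are $\pm e_1,\dots,\pm e_m$, and those of the later queries are zero. In the query $x_t$, the coordinate $w_i$ is $-s_i/2$ if call $i$ has already been made, and zero otherwise.

At any moment, let $f^-$ be the maximum of $-2$ and the cuts returned so far, and let $f^+:=\max\{2,f^-\}$. These cuts satisfy (2) for both functions, and either oracle can be completed with exact answers at all other points. The emulator must thus be correct for both. As $f^+=2$ on $\mathscr X$, every reported value is at least $-4\varepsilon$. Correctness for $f^-$ shows that the first $2m$ reported values are at most zero.

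Suppose that a query $x_t$ with $t>2m$ is answered after a set $I$ of at most $m$ new calls. Put

$$\tau:=\frac1{4\sqrt m},\qquad\bar y:=\frac\tau m\sum_{i\in I}s_i'h_i.$$

By orthogonality, $s_i'\langle h_i,\bar y\rangle=\tau$ for $i\in I$, and $|\langle h_i,\bar y\rangle|\le\tau$ for all $i$. Moreover, $\|\bar y\|_1\le\sqrt m\,\|\bar y\|_2\le1/4$. Hence some convex combination $\bar x$ of the first $2m$ queries has $y$-part $\bar y$.

Consider $z:=2x_t-\bar x=(-\bar y,w)$. We have $s_iw_i\in[-1,-1/2]$ for the calls made before query $t$, and $w_i=0$ for all other $i$. So $z\in\mathscr X$. At $z$ the new cuts equal $-\tau$, and the older ones are at most $\tau-1/2\le-\tau$.

Let $F\le f^-$ on $\mathscr X$ be a convex function that matches the first $t$ answers. Then

$$F(x_t)\le\tfrac12F(z)+\tfrac12F(\bar x)\le-\frac1{8\sqrt m}<-4\varepsilon,$$

a contradiction. Thus each of the last $T-2m\ge T/2$ queries takes more than $m$ calls, until the total reaches $mT/2$. □

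## 4 Handling adversarial data

Assumption (A) does not require the cuts to be approximately consistent with one another. This lets us compare exact minimization with online learning. Throughout the section, $M=D=1$.

Let $N(\varepsilon)$ be the least $T$ for which some deterministic method queries an exact oracle at $x_1,\dots,x_T\in\mathscr X$ and guarantees $f(x_T)\le\min_{\mathscr X}f+\varepsilon$, for every convex $1$-Lipschitz $f$ and every choice of subgradients.

In the online problem, a strategy chooses $x_i\in\mathscr X$ and then receives an arbitrary $g_i$ with $\|g_i\|_*\le1$. Let $N_{\rm on}(\varepsilon)$ be the least $R\ge1$ for which some strategy guarantees

$$\max_{x\in\mathscr X}\frac1R\sum_{i=1}^R\langle g_i,x_i-x\rangle\le\varepsilon. \tag{18}$$

Averaging the iterates gives $N(\varepsilon)\le N_{\rm on}(\varepsilon)+1$.

A tree of depth $d$ assigns to each $i\le d$ and each $(s_1,\dots,s_{i-1})\in\{\pm1\}^{i-1}$ an affine function $\ell_i$ with $\|\nabla\ell_i\|_*\le1$. The tree is *$\alpha$-shattered* if, for every $s\in\{\pm1\}^d$, some $x\in\mathscr X$ satisfies $s_i\ell_i(x)\ge\alpha/2$ along the whole path $s$. The sequential fat-shattering dimension $\operatorname{sfat}(\alpha)$ is the largest depth of such a tree.

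**Lemma 4** *For $0<\varepsilon\le1$ and $T=N(\varepsilon)$, we have $\operatorname{sfat}(11\varepsilon)\le C\,T\varepsilon^{-2}\ln^8(2T/\varepsilon)$.*

*Proof* Suppose that some $11\varepsilon$-shattered tree has depth at least the total number of calls allowed by Lemma 3. Define an oracle by descending this tree. At the $i$th call, made at $z$, choose $s_i$ with $s_i\ell_i(z)\le0$ and return $-s_i\ell_i$. Each $\ell_i$ changes sign on $\mathscr X$, so $|\ell_i|\le1$ there. Hence (A) holds with $\underline f=0$.

Run Algorithm 1 with this oracle, and feed its answers, divided by $4$, to a method attaining $N(\varepsilon)$. By Lemma 3(i) and (iv), this is an exact run on the $1$-Lipschitz function $F/4$, where $F:=\max_tb_t$.

By shattering, some $x^*\in\mathscr X$ makes every returned cut at most $-11\varepsilon/2$. Lemma 3(ii) and (iii) then give

$$-\varepsilon\le F(x_T)\le F(x^*)+4\varepsilon\le-\tfrac32\varepsilon,$$

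which is impossible. □

We use the following result of Rakhlin, Sridharan and Tewari [15,16]. For a class of losses with values in $[-1,1]$, the minimax average regret over $R$ rounds is at most

$$8\alpha+\frac{24}{\sqrt R}\int_\alpha^1\sqrt{\operatorname{sfat}(u)\ln(2eR/u)}\,du\qquad\forall\,\alpha\in(0,1]. \tag{19}$$

We apply it to the functions $g\mapsto\langle g,x-x_0\rangle$, $x\in\mathscr X$, with $x_0\in\mathscr X$ fixed. The losses are affine in $x$ and $\mathscr X$ is convex, so a randomized strategy can be replaced by its mean.

**Theorem 3** *Consider any norm on $\Re^n$ and any nonempty compact convex set of diameter at most $1$. Let $0<\varepsilon\le1/90$ and $\Lambda:=\ln(2N(\varepsilon)/\varepsilon)$. Then*

$$\operatorname{sfat}(11\varepsilon)\le C\,N(\varepsilon)\,\varepsilon^{-2}\Lambda^8,\qquad N_{\rm on}(90\varepsilon)\le C\,N(\varepsilon)\,\varepsilon^{-2}\Lambda^{11}. \tag{20}$$

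*The second bound is sharp up to logarithmic factors. Namely, for $[0,1]^n$ with the maximum norm and $\varepsilon\le1/4$,*

$$N(\varepsilon)\le Cn\ln(1/\varepsilon)\qquad\text{and}\qquad N_{\rm on}(\varepsilon)\ge\frac{n}{16\varepsilon^2}.$$

*Proof* The first bound is Lemma 4. Put $T=N(\varepsilon)$. Since $N$ is nonincreasing, the same lemma gives $\operatorname{sfat}(u)\le CTu^{-2}\Lambda^8$ for all $u\in[11\varepsilon,1]$. With $\alpha=11\varepsilon$, expression (19) is therefore at most

$$88\varepsilon+C\Lambda^5\sqrt{\frac{T\ln(eR/\varepsilon)}{R}}.$$

For $R=\lceil C'T\varepsilon^{-2}\Lambda^{11}\rceil$, with $C'$ a large absolute constant, this is at most $89\varepsilon$. Thus (20) holds.

On the cube, the bound on $N$ is that of the center-of-gravity method [12]. For the online problem, let $g_i$ run cyclically through the coordinate vectors, with independent uniform random signs. If coordinate $j$ is used $R_j\le\lceil R/n\rceil$ times, Khintchine's inequality shows that the expected total regret is at least

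$$\sum_j\sqrt{R_j/8}\ \ge\ \frac{R}{\sqrt{8\lceil R/n\rceil}}.$$

So (18) requires $\lceil R/n\rceil\ge1/(8\varepsilon^2)$, and hence $R\ge n/(16\varepsilon^2)$. □

In the other direction, (19) bounds $N(10\varepsilon)$ by $(1+\operatorname{sfat}(\varepsilon))\varepsilon^{-2}$ times a logarithmic factor. The sequential fat-shattering dimension thus characterizes the deterministic complexity of (1) in every geometry, up to a constant change of scale, a factor $\varepsilon^{-2}$, and logarithms.

A strategy satisfying (18) also solves stochastic convex problems with bounded subgradient samples, and monotone variational inequalities with bounded operators, by the usual averaging. The second bound in (20) applies to these problems too.

## 5 Concluding remarks

We have shown that tolerance of inexact data is a property of Lipschitz convex minimization in every norm. At fixed relative accuracy, and up to a constant factor in that accuracy, exact data save a deterministic method at most a polylogarithmic factor in the number of oracle calls. This remains true in comparison with fully adversarial data.

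The factor $\varepsilon^{-2}$ is necessary in the worst case both for emulation, when $T\ge\varepsilon^{-2}$, and for online learning. We have not shown that it is necessary when one only wants to minimize with the oracle (2), or in the first bound of (20). On Euclidean balls it is not. Randomized methods are not covered, because the emulated function depends on the queries. It also remains open whether the subspaces of Proposition 1 can be computed efficiently.
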